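# From Decision Patterns to Rectangles: Subquadratic Background SHAP for Balanced Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Background SHAP explains the predictions of a tree ensemble for $n$ consumers by comparing them with $m$ background rows. For one tree with $L$ leaves and depth $D$, the Woodelf algorithm takes $O(mL+nLD+L3^DD)$ time, and its successor WoodelfHD lowers the last term to $L2^DD^2$. On a balanced tree, where $L=\Theta(2^D)$, this is still quadratic in the size of the tree. The direct method is instead quadratic in the size of the data.

We give exact algorithms that avoid both costs. On a balanced tree, a deterministic algorithm takes $O(LD^2(n+m)^{7/5+\varepsilon})$ time and uses no exponential table. Its dependence on the data becomes almost linear when $n\ge m^3$ or $m\ge n^3$. A zero-error randomized algorithm takes expected time $O((n+m)L^{6/5})$.

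For trees of every shape, we reduce the table term to $L2^DD$, and by an exponential factor when $n+m\le 2^{(1-\varepsilon)D}$. When $n\ge 2^{(1+\varepsilon)D}$, we reach total time $O((n+m)L)$. All the algorithms allow repeated features and extend to Banzhaf values and to interactions of any fixed order.

## 1 Introduction

Tree ensembles are often explained in bulk: every row of a dataset receives a score for every feature. The cost depends on both the model and the data, and existing exact methods become expensive when both are large. This paper improves the worst-case bounds for this task.

### 1.1 Shapley Values

A game $M$ assigns a real number to each set $S$ of players. Its *multilinear extension* is
$$\widetilde M(z)=\sum_S M(S)\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i).$$

**Definition 1 (Value of Order $k$).** Fix a probability measure $\mu$ on $[0,1]$. The value of a set $J$ of $k$ players is
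$$I_J(M)=\int (\partial_J\widetilde M)(z,\dots,z)\,d\mu(z).$$

The uniform measure gives Shapley values ($k=1$) and Shapley interaction values ($k\ge2$). The point mass at $1/2$ gives their Banzhaf counterparts (Owen 1972; Grabisch, Marichal, and Roubens 2000). We assume a table of the moments $\beta(i,j)=\int z^i(1-z)^j\,d\mu$. For these two measures they equal $i!\,j!/(i+j+1)!$ and $2^{-i-j}$.

### 1.2 Background SHAP on Decision Trees

Let $C$ contain the $n$ rows to be explained, called *consumers*, and let $B$ contain $m$ background rows. The model is a sum of $T$ binary trees, each with at most $L$ leaves and depth at most $D$. An inner node compares one feature with a threshold, and a leaf $l$ holds a weight $w_l$. The game of a consumer $c$ is
$$M_c(S)=\frac1m\sum_{b\in B}\mathit{Model}(c_S,b_{\bar S}),$$
where the hybrid row takes the features in $S$ from $c$ and the others from $b$. The task is to compute $I_J(M_c)$ for all $c\in C$ and all $J$ of size $k$.

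Lundberg et al. (2020) treat each pair $(c,b)$ separately and obtain Shapley values in $O(nmTL)$ time. PLTreeSHAP (Zern, Broelemann, and Kasneci 2023) aggregates the background and takes $O(mTL+nT3^DD)$. Woodelf (Nadel and Wettenstein 2025) tabulates the contribution of every decision pattern. For $k\in\{1,2\}$ it takes $O(mTL+nTLD^k+TL3^DD^k)$, in an analysis that assumes balanced trees. WoodelfHD (Wettenstein, Nadel, and Boker 2026) builds the tables faster and takes
$$O(mTL+nTLD^k+TL2^DD^{k+1}).$$
This is the best bound of its kind that we know. Path-Dependent SHAP uses a different game and has its own fast algorithms (Wettenstein, Mitchell, and Yu 2026). We do not study it here.

### 1.3 Paper Outline and Our Contribution

Sect. 2 reduces the work at a leaf to set disjointness. Sects. 3–5 develop the algorithms, and Sect. 6 collects their bounds in our main result, Theorem 8. The longer proofs are in the appendices. For Shapley values on one tree, the bounds are:

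- **Subquadratic in the data.** Balanced trees take $O(LD^2(n+m)^{7/5+\varepsilon})$ time, however large $D$ is. A single leaf can require almost quadratic time under the Strong Exponential Time Hypothesis (SETH). The saving comes from analyzing the two children of a node together.
- **Linear in the data, with no additive term.** Balanced trees take expected time $O((n+m)L^{6/5})$. Here we use a partition of the disjointness matrix due to Ye (2026). We show that, up to factors polynomial in $D$, a row pays for this partition once per tree.
- **Faster for every tree shape.** The table term of WoodelfHD shrinks by a factor $D$, and by an exponential factor when $n+m\le2^{(1-\varepsilon)D}$. When $n\ge2^{(1+\varepsilon)D}$, the leading term $nLD$ becomes $nL$.

As in the earlier analyses, an arithmetic operation, an array access, or an operation on an $O(D)$-bit pattern costs one unit. Outputs are accumulated in an array that is initially zero. Constants may depend on $k$ and $\varepsilon$, and $O^*$ also hides factors polynomial in $D$.

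## 2 Failure Sets

**Definition 2 (Failure Set and Compatibility).** For a node $v$, let $U_v$ be the set of features tested on the edges from the root to $v$. The *failure set* $A_v(x)\subseteq U_v$ of a row $x$ contains feature $i$ if $x$ violates at least one of these edges that tests $i$. A pair $(c,b)$ is *compatible at $v$* if $A_v(c)\cap A_v(b)=\emptyset$. We write $R_v$ for the $n\times m$ indicator matrix of compatible pairs.

Failure sets are the zero positions of the merged decision patterns of WoodelfHD. Stored as bit masks, they can be updated in constant time per row and node during a traversal.

Put $A=A_l(c)$ and $P=A_l(b)$. The hybrid $(c_S,b_{\bar S})$ reaches the leaf $l$ exactly when $P\subseteq S$ and $A\cap S=\emptyset$. This is impossible for an incompatible pair. For a compatible pair it is the cube used by Woodelf, whose multilinear extension is $\prod_{i\in P}z_i\prod_{i\in A}(1-z_i)$. Differentiating gives its value:
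$$
\kappa_J(A,P)=\begin{cases}(-1)^{|J\cap A|}\,\beta\big(|P|-|J\setminus A|,\ |A\setminus J|\big)&\text{if }J\setminus A\subseteq P,\\0&\text{otherwise.}\end{cases}\tag{1}
$$
Equivalent formulas appear in Nadel and Wettenstein (2025) for $k\le2$ and in Thies et al. (2026) for general $k$. By linearity, a tree contributes
$$
\frac1m\sum_{l:\,J\subseteq U_l}w_l\sum_{b\in B}R_l[c,b]\,\kappa_J\big(A_l(c),A_l(b)\big)\tag{2}
$$
to $I_J(M_c)$.

**Lemma 1.** Fix a leaf $l$ and nonempty sets $X\subseteq C$ and $Y\subseteq B$. Let $R$ be an $X\times Y$ matrix that can be multiplied by a vector in time $W$. Then the sums
$$\sum_{b\in Y}R[c,b]\,\kappa_J(A_l(c),A_l(b)),$$
for all $c\in X$ and all $k$-sets $J\subseteq U_l$, can be computed in time $O(D^{k+1}(W+|X|+|Y|))$.

*Proof.* For $K\subseteq U_l$ with $|K|\le k$, and for $|K|\le j\le D$, let $y_{K,j}$ be the indicator vector of the rows $b\in Y$ with $K\subseteq A_l(b)$ and $|A_l(b)|=j$. Compute all $O(D^{k+1})$ products $Ry_{K,j}$. With $A=A_l(c)$ and $K=J\setminus A$, the required sum is
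$$(-1)^{|J\cap A|}\sum_j\beta(j-|K|,|A\setminus J|)\,(Ry_{K,j})[c].\qquad\square$$

## 3 A Subquadratic Algorithm

A *rectangle* is a product $X\times Y$. If all its pairs are compatible at a leaf, Lemma 1 applies to the all-ones matrix with $W=O(|X|+|Y|)$. We therefore partition the compatible pairs into rectangles whose side lengths have a small sum.

Let $u$ be a node that tests feature $i$ and has children $u_0,u_1$. For a set $Z$ of rows, put
$$Z_j=\{x\in Z:\ i\notin A_{u_j}(x)\}.$$
The sets $Z_0$ and $Z_1$ are disjoint, because a row satisfies only one of the two edges. They need not cover $Z$ if $i$ was also tested above $u$.

Suppose that all pairs of $X\times Y$ are compatible at $u$. Such a pair is compatible at $u_j$ exactly when $c\in X_j$ or $b\in Y_j$. These pairs can be partitioned in two ways:

1. The **consumer cut** uses $X_j\times Y$ and $(X\setminus X_j)\times Y_j$.
2. The **background cut** uses $X\times Y_j$ and $X_j\times(Y\setminus Y_j)$.

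Alternating between such cuts is the basis of the disjointness circuits of Jukna and Sergeev (2013). Alman, Guan, and Padaki (2023) and Alman and Li (2025) analyze this approach by charging each rectangle a monomial in its side lengths. Related recursions on data appear in dominance algorithms (Impagliazzo et al. 2014). Our new ingredient is an inequality that couples the two children and holds for arbitrary data.

Charge a rectangle $|X|^s|Y|^t$. If $x=|X_j|/|X|$ and $y=|Y_j|/|Y|$, the cheaper cut multiplies the charge by
$$g(x,y)=\min\{x^s+(1-x)^sy^t,\ \ y^t+x^s(1-y)^t\},$$
with the convention $0^0=1$. Let $\Gamma$ be the polygonal line through
$$(1,0),\quad(\tfrac45,\tfrac35),\quad(\tfrac35,\tfrac45),\quad(0,1).$$

**Lemma 2.** Let $(s,t)\in\Gamma$, and let $x_0,x_1,y_0,y_1\ge0$ satisfy $x_0+x_1\le1$ and $y_0+y_1\le1$. Then
$$g(x_0,y_0)+g(x_1,y_1)\le2.$$

Thus the total charge grows no faster than the number of nodes in a complete tree. A single monomial, however, undercharges long and thin rectangles. The next lemma combines all the exponents in $\Gamma$. Define
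$$\Psi(n,m)=n+m+(nm)^{3/5}(n+m)^{1/5}.$$

**Lemma 3.** For each $0<\varepsilon<1$ there is a potential $\Phi(|X|,|Y|)$, equal to zero on empty rectangles, with the following properties.

1. For $n_1,n_2\ge1$, we have $n_1+n_2=O(\Phi(n_1,n_2))$ and $\Phi(n_1,n_2)\le(n_1n_2)^\varepsilon\,\Psi(n_1,n_2)$.
2. For every nonempty rectangle $X\times Y$ at an inner node, some choice of cuts for the two children gives four rectangles of total potential at most $2\Phi(|X|,|Y|)$.

Appendix A proves both lemmas and defines $\Phi$ explicitly. Alg. 1 starts with the call Split(root, $C$, $B$).

**Algorithm 1: Background SHAP by Splitting Rectangles**

```
function Split(u, X, Y)
    if u is a leaf then
        add the terms of Formula 2 for u and X × Y to the output (Lemma 1)
    else
        for j in {0, 1} do
            choose the cut for u_j with the smaller total potential
            for each nonempty rectangle X' × Y' of this cut do
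                Split(u_j, X', Y')
```

## 4 An Algorithm Linear in the Data

Our second algorithm uses rectangles that are chosen before the data is seen. It rests on the fact that a row has few failures at only a few leaves.

Let $v_0,v_1,\dots,l$ be a root-to-leaf path. Define $E_l(x)\subseteq[D]$ to contain $j$ if the feature tested on the edge $(v_{j-1},v_j)$ belongs to $A_{v_j}(x)$. Write $\binom D{\le a}=\sum_{i\le a}\binom Di$.

**Lemma 4.** A pair $(c,b)$ is compatible at $l$ if and only if $E_l(c)\cap E_l(b)=\emptyset$. For every row $x$, at most $\binom D{\le a}$ leaves satisfy $|E_l(x)|\le a$.

*Proof.* Failure sets grow along a path, so a common index gives a feature in $A_l(c)\cap A_l(b)$. Conversely, for a feature in this intersection, the last edge that tests it gives a common index.

For the second claim, let $E_l^0(x)\subseteq E_l(x)$ contain the indices of the edges that $x$ violates. This set determines $l$: start at the root and follow $x$, except at the listed indices. Hence $l\mapsto E_l^0(x)$ is injective. ∎

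The *size* of a partition into rectangles is the sum of all their side lengths. We use the following result.

**Fact (Ye 2026, Theorem 1.1).** The disjoint pairs in $2^{[d]}\times2^{[d]}$ have a partition into rectangles of size $O(2.296^d)$.

Fix $\sigma=2.297$, and note that $\sigma<2^{6/5}$. With repeated features, a row may have the same set $E_l(x)$ at many leaves, so a bound on the total size is not enough. We need a bound for each set that matches Lemma 4.

**Lemma 5.** Let $a+e\le D$. In expected time $O^*(\sigma^D)$ one can generate a random partition of the disjoint pairs in $\binom{[D]}a\times\binom{[D]}e$ into rectangles with the following property. Each set on either side, of size $i\in\{a,e\}$, lies in an expected $O^*\big(\sigma^D/\binom D{\le i}\big)$ rectangles.

The proof is in Appendix B. The algorithm generates these partitions for all $(a,e)$ and stores, for each set, the list of its rectangles. It then applies Lemma 1 to $R_l$ at every leaf.

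To compute a product $R_ly$, it keeps one counter per rectangle. Each background row $b$ adds $y[b]$ to the counters of the rectangles whose second side contains $E_l(b)$. Each consumer $c$ sums the counters of the rectangles whose first side contains $E_l(c)$. The counters that were changed are then reset.

## 5 Smaller Tables for Trees of Any Shape

WoodelfHD spends $O(D2^D)$ time per leaf on each set $J$. We show that all sets $J$ can share $k+1$ tables.

We use the standard *zeta transform*. It computes all subset sums, or all superset sums, of a function on $2^{[d]}$ in $O(d2^d)$ time by processing one coordinate at a time.

**Lemma 6.** Given the background failure sets at a leaf $l$, one can compute tables $G_0,\dots,G_k$ on $2^{U_l}$ in $O(m+D2^D)$ time such that, for every consumer $c$ and every $k$-set $J\subseteq U_l$,
$$
\sum_{b\in B}R_l[c,b]\,\kappa_J\big(A_l(c),A_l(b)\big)=\sum_{K\subseteq J}G_{|K|}\big(A_l(c)\cup K\big).\tag{3}
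$$

*Proof.* Put $A=A_l(c)$, $d=|U_l|$, and $Z(S)=|\{b\in B:A_l(b)\subseteq S\}|$. The left side of Formula 3 is the value of the game on $U_l$ that equals $Z(S)$ if $S\cap A=\emptyset$ and zero otherwise. Expand this game into one cube for each $S\subseteq U_l$. By Formula 1 its value is
$$\sum_{S\subseteq U_l\setminus A}Z(S)\,\omega(|S|,|J\setminus S|),\qquad \omega(e,i)=(-1)^i\beta(e-k+i,\ d-e-i),$$
where $\beta$ is taken to be zero at negative arguments.

Binomial inversion gives numbers $\lambda_j(e)$ with $\omega(e,i)=\sum_{j=0}^k\binom ij\lambda_j(e)$ for $0\le i\le k$. The coefficient $\binom{|J\setminus S|}j$ counts the $j$-sets $K\subseteq J$ that avoid $S$. Exchanging the sums therefore gives Formula 3 with
$$G_j(V)=\sum_{S\subseteq U_l\setminus V}\lambda_j(|S|)\,Z(S).$$
One zeta transform computes $Z$, and $k+1$ more compute the tables. ∎

When there are far fewer rows than patterns, even one full table is unnecessary.

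**Lemma 7.** For each $0<\varepsilon<1$ there is $\eta'>0$ such that, if $n+m\le2^{(1-\varepsilon)D}$, then $R_l$ can be multiplied by a vector in time $O(2^{(1-\eta')D})$.

The proof, in Appendix B, combines direct enumeration with the trimmed transforms of Björklund et al. (2009).

## 6 Main Result and Complexity

**Theorem 8.** Fix $k\ge1$ and $0<\varepsilon<1$. Consider $T$ trees, each with at most $L$ leaves and depth at most $D$, together with $n$ consumers and $m$ background rows. All Background values of order $k$, for all consumers, can be computed exactly within each of the following time bounds.

- **(a)** $O\big(T2^DD^{k+1}(nm)^\varepsilon\,[\,n+m+(nm)^{3/5}(n+m)^{1/5}\,]\big)$, with $O((n+m)D^{k+1})$ memory beyond the input and output.
- **(b)** $O\big(T(n+m)2^{6D/5}\big)$ in expectation.
- **(c)** $O(mTL+nTLD^k+TL2^DD)$.
- **(d)** $O(mTL+nTLD^{k-1})$, if $n\ge2^{(1+\varepsilon)D}$.
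- **(e)** $O(TL2^{(1-\eta)D})$ for some $\eta=\eta(\varepsilon)>0$, if $n+m\le2^{(1-\varepsilon)D}$.

Only (b) uses randomness, and its output is always correct.

Appendix C contains the proof. Table 1 compares the bounds on balanced trees, the setting of the Woodelf analysis. Every range improves, and the first three improve by a power of $L$. The last bound is linear in the size of the output when the nodes test distinct features.

| Range | State of the art | This paper | Part |
|---|---|---|---|
| $0<\nu\le1/2$ | $O(Ln^2)$ | $O(Ln^{7/5+\varepsilon})$ | (a) |
| $1/2<\nu<4/5$ | $O(L^2D^2)$ | $O(nL^{6/5})$ | (b) |
| $4/5\le\nu<1$ | $O(L^2D^2)$ | $O(L^{2-\eta})$, $\eta=\eta(\nu)>0$ | (e) |
| $\nu=1$ | $O(L^2D^2)$ | $O(L^2D)$ | (c) |
| $\nu>1$ | $O(nLD)$ | $O(nL)$ | (d) |

*Table 1: Background Shapley values for one tree with $L=\Theta(2^D)$ and $n=m=\Theta(L^\nu)$, for fixed $\nu$. The earlier bound is from Lundberg et al. in the first row and from WoodelfHD in the others.*

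Lemma 1 also suggests running an algorithm for counting orthogonal vectors separately at each leaf. The algorithm of Ye (2026) would cost about $nL^{1.263}$. That of Yao, Wang, and Liu (2026) would cost about $nL^{1.231}$ at $\nu=2/3$. Both exceed (b). The method of Chan and Williams (2016) would cost $Ln^{2-1/O(\log(1/\nu))}$ for small $\nu$. This exponent tends to $2$ as $\nu\to0$, while the exponent in (a) stays fixed.

A standard type of reduction shows that (a) has no analogue for a single leaf, and that its factor $2^D$ cannot be replaced by $L$.

**Proposition 9.** Under SETH, there is no $\varepsilon>0$ for which a word-RAM algorithm computes Background Shapley values on all trees in time $L^{O(1)}(n+m)^{2-\varepsilon}$.

*Proof.* Given two families of $n$ subsets of $[d]$, SETH rules out detecting a disjoint pair in time $d^{O(1)}n^{2-\varepsilon}$ (Williams 2005). Take the tree with $d+2$ leaves that computes the conjunction of $d+1$ binary features. For each set $A$ of the first family, create a consumer that is zero exactly on $A$. For each set $P$ of the second, create a background row that is zero exactly on $P\cup\{d+1\}$.

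By Formula 2, the Shapley value of feature $d+1$ for the consumer of $A$ is $\frac1n\sum_{P:\,A\cap P=\emptyset}\beta(|P|,|A|)$. It is positive exactly when $A$ belongs to a disjoint pair. ∎

## 7 Conclusion

On balanced trees, exact Background SHAP can be computed in time nearly linear in the tree and truly subquadratic in the data. It can also be computed in expected time $O(L^{6/5})$ per row with no additive term. For trees of other shapes, the table method itself can be accelerated.

These results are asymptotic. We report no experiments, and the constants in (a) and (b) may be large. It remains open whether balanced trees admit time $(n+m)L^{1+o(1)}$ for all $n$ and $m$.

## A Splitting Rectangles: Correctness Proofs

### A.1 Proof of Lemma 2

By symmetry, assume $s\ge t$ and $x_0\ge x_1$. At $(s,t)=(1,0)$ each consumer cut costs $1$, so assume $t>0$. Put
$$r=\frac s{1-t}>1,\qquad p=\min\{1-x_0,\tfrac12\},\qquad q=1-y_1.$$
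Then $x_1\le p$ and $y_0\le q$. We use two strategies.

*The consumer strategy* takes the consumer cut for both children. The function $x^s+(1-x)^sy^t$ is nondecreasing in $x\in[0,1/2]$, since there $x^{s-1}\ge(1-x)^{s-1}$. We may therefore raise $x_1$ to $p$ and, if $x_0<1/2$, raise $x_0$ to $1-p=1/2$. Hölder's inequality and $y_0+y_1\le1$ then bound the cost by
$$Q(p)=p^s+(1-p)^s+\big(p^r+(1-p)^r\big)^{1-t}.$$

*The mixed strategy* takes the consumer cut for child $0$ and the background cut for child $1$. We use it only when $p<1/2$, so that $x_0=1-p$. Its cost is at most
$$F(p,q)=(1-p)^s+(1-q)^t+2p^sq^t.$$

**Case 1: $s+t=7/5$ and $7/10\le s\le4/5$.** Use the mixed strategy if $p\le2/5$ and the consumer strategy otherwise. The cost of a fixed choice of cuts is a sum of exponentials in $(s,t)$, hence convex. It suffices to check the two endpoints
$$(s,t,r)=(\tfrac7{10},\tfrac7{10},\tfrac73)\quad\text{and}\quad(\tfrac45,\tfrac35,2).$$

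Suppose $p\le2/5$. Hölder's inequality gives $(1-q)^t+2p^sq^t\le V(p)^s$, where
$$V(p)=\big(1+2^{1/(1-t)}p^r\big)^{1/r}.$$
This is the $\ell_r$ norm of $(1,2^{1/s}p)$, so it is convex in $p$, and $V(0)=1$. The inequality $V(2/5)\le7/5$ is equivalent to $5^r+2^{r+1/(1-t)}\le7^r$. It holds at both endpoints:
$$5^{7/3}+2^{17/3}<42.75+50.80<93.7<7^{7/3},\qquad 25+2^{9/2}<49.$$
Thus $V(p)\le1+p$ on $[0,2/5]$, and $F\le(1-p)^s+(1+p)^s\le2$.

Suppose $p>2/5$, and put $d=1-2p\in[0,1/5)$. The binomial series gives
$$p^s+(1-p)^s\le2^{1-s}\big(1-s(1-s)d^2/2\big).$$
The two-point inequality of Bonami (1970) states that, for $r\ge2$,
$$\Big(\tfrac12(1+d)^r+\tfrac12(1-d)^r\Big)^{1/r}\le\big(1+(r-1)d^2\big)^{1/2}.$$
Together with $(1+w)^{s/2}\le1+sw/2$, these yield
$$Q(p)\le2^{1-s}\Big(1-\frac{s(1-s)}2d^2\Big)+2^{-2/5}\Big(1+\frac{s(r-1)}2d^2\Big).$$
At the first endpoint this is at most
$$1.2312\,(1-0.105d^2)+0.7579\,(1+0.467d^2)\le1.9891+0.225d^2<2.$$
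At the second it is at most $1.149+0.758\cdot1.016<2$.

**Case 2: $s=1-t/3$ and $0<t\le3/5$.** Here $r-1=(2t/3)/(1-t)$. Define
$$z_0=\big(r^{1-t}/2\big)^{1/2},\qquad p_0=z_0^{3/t}.$$
Bernoulli's inequality gives $r^{1-t}\le1+2t/3\le1.4$. Hence $p_0\le0.7^{5/2}<1/2$.

If $p\le p_0$, use the mixed strategy. We have $p^{r-1}\le r\,2^{-1/(1-t)}$. By the weighted AM–GM inequality,
$$2p^sq^t\le tq+(1-t)2^{1/(1-t)}p^r\le tq+sp.$$
Since $(1-p)^s+(1-q)^t\le2-sp-tq$, we get $F\le2$.

If $p>p_0$, use the consumer strategy. From $w^{1-t}\le t+(1-t)w$ we obtain
$$Q(p)\le t+p\,H\big(p^{t/3}\big)+(1-p)\,H\big((1-p)^{t/3}\big),\qquad H(z)=\frac1z+(1-t)z^{2/(1-t)}.$$
Both arguments of $H$ lie in $[z_0,1]$. The function $H$ is convex and $H(1)=2-t$, so it remains to show that $H(z_0)+t\le2$. Substituting,
$$H(z_0)+t=\sqrt2\,r^{-(1-t)/2}+s\,2^{-1/(1-t)}+t.$$

The first term is convex in $t$. Indeed, $(1-t)\ln\frac{s}{1-t}$ is jointly concave in $s$ and $1-t$, which are both affine in $t$.

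For the second term, $w2^{-w}\le0.54$ for all $w>0$, and $w2^{-w}\le0.5$ for $w\ge2$. This term is therefore at most $\gamma(1-t/3)(1-t)$, with $\gamma=0.54$ on $[0,1/2]$ and $\gamma=0.5$ on $[1/2,3/5]$.

The resulting upper bound is convex on each of the two intervals. At $t=0$, $1/2$, and $3/5$ it is at most
$$1.415+0.54,\qquad 1.245+0.225+0.5,\qquad 1.232+0.16+0.6,$$
respectively. All three numbers are below $2$. ∎

### A.2 Proof of Lemma 3

We smooth the maximum of the monomials by a quadratic penalty, as in Nesterov (2005). Put $\delta=\varepsilon/2$. Choose $\theta\in(0,1)$ and then $\tau\in(0,1)$ so that
$$2\theta^\delta\le\delta,\qquad 2(1-\theta)^\delta+4\tau^\delta\le2.$$
Let $\Lambda=\ln(1/\tau)/(2\delta)$. For $n_1,n_2\ge1$, define
$$
\Phi(n_1,n_2)=(n_1n_2)^{2\delta}\max_{(s,t)\in\operatorname{conv}\Gamma}\ n_1^s\,n_2^t\,\exp\Big(-\frac\Lambda2\big[(1-s)^2+(1-t)^2\big]\Big).\tag{4}
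$$
The expression being maximized increases strictly in $s$ and $t$ on $[0,1]^2$. Since $\Gamma$ is the upper boundary of its convex hull, the maximizer lies on $\Gamma$.

**Property 1.** The points $(1,0)$ and $(0,1)$ give $\Phi\ge e^{-\Lambda/2}\max(n_1,n_2)$. Without the penalty, the maximum is attained at one of the four vertices, where it is at most $\Psi(n_1,n_2)$.

**Property 2.** Fix a rectangle with sides $n_1,n_2$, and let $(s,t)$ be its maximizer. For a nonempty subrectangle with sides $xn_1,yn_2$, put
$$\rho(x,y)=\Phi(xn_1,yn_2)/\Phi(n_1,n_2).$$
We claim that
$$\rho(x,y)\le(xy)^\delta\max(x,y),\tag{5}$$
$$\rho(x,y)\le(xy)^\delta x^sy^t+\tau^\delta.\tag{6}$$

Let $(s',t')\in\Gamma$ be the maximizer for the subrectangle. Using it as a candidate for the large rectangle gives $\rho\le(xy)^{2\delta}x^{s'}y^{t'}$. Since $s'+t'\ge1$, Formula 5 follows.

If $xy<\tau$, Formula 5 implies Formula 6. Otherwise, put $h=(\ln x,\ln y)$ and $\Delta=(s'-s,t'-t)$. The logarithm of the expression maximized in Formula 4 is $\Lambda$-strongly concave on a convex set. For the large rectangle, its value at $(s',t')$ is therefore at least $\Lambda\|\Delta\|^2/2$ below its maximum. It follows that
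$$\ln\frac{\rho(x,y)}{(xy)^{2\delta}x^sy^t}\le\langle\Delta,h\rangle-\frac\Lambda2\|\Delta\|^2\le\frac{\|h\|^2}{2\Lambda}\le\frac{\ln^2(xy)}{2\Lambda}\le\delta\ln\frac1{xy}.$$
This proves Formula 6.

Now let $x_j=|X_j|/|X|$ and $y_j=|Y_j|/|Y|$. There are two cases.

1. *All four fractions are at most $1-\theta$.* Take the cuts that attain $g$ for the exponents $(s,t)$. Each resulting rectangle has some $X_j$ or $Y_j$ as a side, so its relative area is at most $1-\theta$. By Formula 6 and Lemma 2, the ratios $\rho$ sum to at most $2(1-\theta)^\delta+4\tau^\delta\le2$.

2. *Some fraction exceeds $1-\theta$.* By symmetry, let it be $x_0$. Put $p=1-x_0<\theta$ and $q=1-y_1$, so that $x_1\le p$ and $y_0\le q$. Take the consumer cut for child $0$ and the background cut for child $1$. By Formula 5, the ratios sum to at most
$$(1-p)^\delta+(1-q)^\delta+2p^\delta\max(p,q)\le2-\delta(p+q)+2\theta^\delta(p+q)\le2.\qquad\square$$

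## B Set Disjointness: Correctness Proofs

### B.1 Proof of Lemma 5

By the Fact in Sect. 4, some constant dimension $d_0$ has a partition of size at most $\sigma^{d_0}$. Take the product of $\lceil d/d_0\rceil$ copies of it and restrict to subsets of $[d]$. The total length of the first sides is multiplicative under products, and so is that of the second sides. We obtain a partition $\Pi_d$ of size $O(\sigma^d)$ that can be listed in time $O^*(\sigma^d)$.

By symmetry assume $a\ge e$, so that $e\le D/2$. Put $j=\max(0,2a-D)$ and $d=D-j$. If $j>0$, then $a-j=d/2$. We shorten the $a$-sets by a covering step of the kind used by Fredman and Volper (1982) and Ye (2026).

**Construction.** In round $i$, draw a uniformly random injection $\pi_i:[d]\to[D]$. Let $W_i$ be the $j$-set outside its image. Assign to round $i$ all unassigned $a$-sets that contain $W_i$. For each rectangle $\mathcal X\times\mathcal Y$ of $\Pi_d$, output
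$$\{A\text{ assigned to }i:\ \pi_i^{-1}(A)\in\mathcal X\}\ \times\ \{P:\ |P|=e,\ P\cap W_i=\emptyset,\ \pi_i^{-1}(P)\in\mathcal Y\}.$$
Stop when every $a$-set is assigned.

If $W_i\subseteq A$, then $A$ and $P$ are disjoint exactly when $P$ avoids $W_i$ and their preimages are disjoint. Every disjoint pair is therefore covered once, and no other pair is covered.

**Size and time.** Each round has size and cost $O^*(\sigma^d)$. If $j=0$, there is one round. Otherwise, a fixed $a$-set contains $W_i$ with probability
$$\binom d{d/2}\Big/\binom Da\ \ge\ \frac{2^{-j}}{D+1}.$$
A union bound over at most $2^D$ sets shows that the expected number of rounds is $O^*(2^j)$. Since $\sigma>2$, the expected total size and time are $O^*(2^j\sigma^d)\le O^*(\sigma^D)$.

**Individual sets.** The construction is invariant in distribution under permutations of $[D]$. Hence a set of size $i\in\{a,e\}$ lies in an expected $O^*(\sigma^D/\binom Di)$ rectangles. This suffices when $i\le D/2$, because then $\binom D{\le i}\le(D+1)\binom Di$.

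It remains to consider a set $A$ of size $a>D/2$. Condition on all the sets $W_i$, which determine the round of $A$. The preimage of $A$ in that round is a uniformly random $d/2$-subset of $[d]$. The expected number of its rectangles is therefore
$$O\Big(\sigma^d\Big/\binom d{d/2}\Big)=O^*\big((\sigma/2)^d\big)\le O^*\big(\sigma^D/2^D\big).$$
Since $\binom D{\le a}\le2^D$, this proves the claim. ∎

### B.2 Proof of Lemma 7

Regard the failure sets as subsets of $[D]$. Merge rows with equal sets, adding their vector entries, and store the sets in tries.

Let $H_2$ be the binary entropy function. Choose $0<\gamma<1/4$ with $H_2(2\gamma)\le\varepsilon/2$, and put $h=\lceil(1/2-\gamma)D\rceil$. Then $D-2h\le2\gamma D$ and $\binom D{\le2\gamma D}\le2^{\varepsilon D/2}$.

The sets of size at most $h$ form a downward-closed family. Both zeta transforms can be run inside this family in time $O^*(\binom D{\le h})$ (Björklund et al. 2009). We treat each pair of sizes $a=|A|$ and $e=|P|$ with $a+e\le D$ separately.

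1. *$a,e\ge h$.* Each consumer set $A$ is disjoint from $\binom{D-a}{D-a-e}\le2^{\varepsilon D/2}$ sets of size $e$. Enumerate them and add their entries.

2. *$a,e\le h$.* The indicator of $A\cap P=\emptyset$ equals $\sum_{V\subseteq A\cap P}(-1)^{|V|}$. Compute superset sums, apply the signs, and compute subset sums.

3. *$a<h<e$.* Put $j=\min(h,D-e)\ge a$. The number of $j$-sets $V$ with $A\subseteq V\subseteq[D]\setminus P$ is $\binom{D-a-e}{j-a}>0$ if $A$ and $P$ are disjoint, and zero otherwise. Each $P$ adds its entry to all $j$-subsets of its complement. There are at most $2^{\varepsilon D/2}$ of these, since $D-e-j\le2\gamma D$. Compute superset sums and divide by the binomial coefficient.

4. *$e<h<a$.* Put $j=\min(h,D-a)$ and compute subset sums. For each $A$, add the results over the $j$-subsets of its complement and divide by $\binom{D-a-e}{j-e}$. The counts are those of case 3 with the sides exchanged.

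The total time is
$$O^*\big((n+m)2^{\varepsilon D/2}+2^{H_2(1/2-\gamma)D}\big).$$
Any positive $\eta'<\min\{\varepsilon/2,\ 1-H_2(1/2-\gamma)\}$ therefore works. ∎

## C Complexity Analysis

We now prove Theorem 8. By linearity, it suffices to treat one tree.

**Part (a).** By induction on the depth, the calls of Alg. 1 at a node $v$ partition the pairs compatible at $v$. The algorithm thus computes Formula 2, whichever cuts it chooses.

The potentials need only be approximated. Formula 4 requires two logarithms, the maximum of a quadratic on three segments, and one exponential. Truncated power series give relative error $1/(3D)$ within $O(D(|X|+|Y|))$ operations. The chosen cut then has potential at most $1+1/D$ times the minimum.

By Lemma 3, the calls at depth $j\le D$ have total potential at most
$$\big(2(1+1/D)\big)^j\,\Phi(n,m)\le3\cdot2^j\,\Phi(n,m).$$
The sum of $|X|+|Y|$ over all calls is therefore $O(2^D(nm)^\varepsilon\Psi(n,m))$. Apart from its recursive calls, a call costs $O(D^{k+1}(|X|+|Y|))$, which gives the time bound. The recursion stack holds $O(D)$ lists of rows, and a leaf needs $O(D^{k+1})$ vectors, which gives the memory bound.

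**Part (b).** By Lemma 4, the procedure of Sect. 4 computes $R_ly$ exactly. The expected cost of a row $x$ in one such product is
$$O^*\Big(\sigma^D\Big/\binom D{\le|E_l(x)|}\Big),$$
by Lemma 5 summed over the possible sizes on the other side. Again by Lemma 4, at most $\binom D{\le a}$ leaves have $|E_l(x)|=a$. Summing over $a$, the expected cost of $x$ over all leaves is $O^*(\sigma^D)$.

Lemma 1 adds a factor polynomial in $D$, and generating the partitions takes expected time $O^*(\sigma^D)$. The total is $O^*((n+m)\sigma^D)$. This is $O((n+m)2^{6D/5})$, since $\sigma<2^{6/5}$.

**Part (c).** One traversal computes all failure sets in $O((n+m)L)$ time. At each leaf, Lemma 6 builds the tables in $O(m+D2^D)$ time. Formula 3 then takes constant time for each consumer and each of the $O(D^k)$ sets $J$.

**Part (d).** Put $w=\lceil\varepsilon D/2\rceil$. List the nodes in preorder and divide the list into $O(L/w)$ blocks of at most $w$ consecutive nodes. Every subtree is an interval of this list. An ancestor of a node in a block therefore lies in the block or is an ancestor of its first node.

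Hence the total contribution of the leaves of a block depends on a consumer only through its outcomes at no more than $D+w$ nodes. Call this bit string the consumer's *key*. The contribution involves only the $O(D^k)$ sets $J$ formed from the features of these nodes. All keys can be formed in $O(nL)$ time by maintaining each consumer's outcomes along the current path.

For each key that occurs, choose one consumer with this key and compute the block's contribution by Formula 3 in $O(wD^k)$ time. Add the result to every consumer with that key, in $O(D^k)$ time each. Including the tables, the total time is
$$O\big((n+m)L+L2^DD+L2^{D+w}D^k+nLD^k/w\big).$$
If $n\ge2^{(1+\varepsilon)D}$, the two middle terms are $O(nL)$. The last term is $O(nLD^{k-1})$.

**Part (e).** Apply Lemmas 1 and 7 at every leaf. Any positive $\eta<\min(\eta',\varepsilon)$ absorbs the factors polynomial in $D$. ∎
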